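# Proper Bayes Estimators Improving on the MLE in General Poisson Log-Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hara and Takemura showed that in a Poisson decomposable graphical model the maximum likelihood estimator of the means is dominated, under the normalized squared error loss, by admissible proper Bayes estimators. We remove the assumption of decomposability. Such an estimator exists in every log-linear model which contains the constant term and has dimension $d\ge3$, and hence in the graphical model of every graph with at least two vertices. We also show that the minimax risk of a hierarchical model equals $d$ if and only if the model is decomposable. In that case we give a closed-form proper Bayes estimator which is minimax and dominates the maximum likelihood estimator.

*Keywords and phrases*: admissibility, contingency table, minimaxity, non-decomposable model, proper prior, restricted Bayes estimator, shrinkage.

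## 1 Introduction

This article concerns the simultaneous estimation of the cell means of a Poisson log-linear model. Let $\mathcal I$ be a finite set of cells. Let $A=(a_i)_{i\in\mathcal I}$ be a real $d\times|\mathcal I|$ matrix of rank $d$ whose row space contains $(1,\dots,1)$. The frequencies $x=(x_i)_{i\in\mathcal I}$ are independent and

$$x_i\sim \mathrm{Po}(\lambda_i),\qquad \log\lambda_i=o_i+\theta^\top a_i,\qquad \theta\in\mathbb R^d, \tag{1}$$

where the offsets $o_i$ are known. We denote the set of these mean vectors by $\Lambda$ and evaluate an estimate $\delta$ by the loss

$$\mathrm L(\lambda,\delta)=\sum_{i\in\mathcal I}\frac{(\delta_i-\lambda_i)^2}{\lambda_i}. \tag{2}$$

All graphical and hierarchical models for contingency tables have the form (1).

In the saturated model the maximum likelihood estimator (MLE) is $x$. Clevenson and Zidek [3] proved that it is inadmissible for $d\ge2$ and found proper Bayes estimators dominating it for $d\ge3$. Ghosh and Parsian [4] gave more such priors, and Brown and Farrell [2] and Johnstone [14] developed the theory of admissibility. Later work treats other weighted losses (Stoltenberg and Hjort [18]), unbalanced sample sizes (Hamura and Kubokawa [8]) and stratified counts (Hamura [7]).

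For unsaturated tables, Hara and Takemura improved on the MLE in independence models [9] and then in decomposable models [10]. The work closest to ours is Hara and Takemura [11], where admissible Bayes estimators dominating the MLE, some with proper priors, are obtained for every decomposable model. These arguments use the product formulas for the MLE and for the distribution of the sufficient statistic. Neither formula is available for the four-cycle or for the model of no three-factor interaction, and we know of no earlier domination result for such models.

Our main result, Theorem 4.1, is that decomposability is not needed. Write $\hat\lambda$ for the MLE, $\mathrm R$ for the risk and $\lambda^+=\sum_i\lambda_i$. For every model (1) with $d\ge3$ and every $0\le c<d-2$, there is a probability measure $\Pi$ on $\Lambda$ whose Bayes estimator $\delta^\Pi$ is admissible and satisfies

$$\mathrm R(\lambda,\delta^\Pi)<\mathrm R(\lambda,\hat\lambda)-\frac{c(2d-2-c)}{\lambda^++d-1}\qquad\text{for all }\lambda\in\Lambda. \tag{3}$$

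The condition $d\geq 3$ is the same as in [3]. The prior is not in closed form. It is a limit of priors arising from restricted Bayes problems in the sense of Hodges and Lehmann [12] and Kempthorne [15]. The main task is to show that the limit has finite mass and loses nothing at the boundary of $\Lambda$, where the risk of the MLE need not be bounded.

For decomposable models we strengthen the conclusion of [11] in another way. We show that the minimax risk is exactly $d$ and that an explicit proper Bayes estimator attains it, while the maximum risk of the MLE is at least $|\mathcal I|$. Conversely, in a non-decomposable hierarchical model no estimator has risk bounded by $d$.

Section 2 collects preliminary facts. Section 3 gives explicit shrinkage estimators which dominate the MLE whenever $d\ge2$. Section 4 proves (3), and Section 5 treats minimaxity.

## 2 Preliminary facts on the MLE and on Bayes estimators

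### 2.1 Notation and the MLE

For $v\in\mathbb R^{\mathcal I}$ put $v^+=\sum_iv_i$ and $\|v\|_\lambda^2=\sum_iv_i^2/\lambda_i$, so that

$$\mathrm L(\lambda,\delta)=\|\delta\|_\lambda^2-2\delta^++\lambda^+ .$$

We always write $n=x^+$, and $P_\lambda(x)=e^{-\lambda^+}\lambda^x/x!$ in multi-index notation. The set $\Lambda$ is homeomorphic to $\mathbb R^d$ and is closed under multiplication by positive scalars. The loss is convex and is not increased by taking positive parts, so we consider only nonrandomized nonnegative estimators.

A set $F\subset\mathcal I$ is *facial* if some linear functional vanishes at $a_i$ for $i\in F$ and is positive at $a_i$ for $i\notin F$. As usual, $\hat\lambda(x)$ maximizes the likelihood over the closure of $\Lambda$. It exists, is unique and reproduces the sufficient statistic, and its support is the smallest facial set containing the support of $x$ (Barndorff-Nielsen [1], Lauritzen [16], Fienberg and Rinaldo [5]). We use only the following consequences.

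* **(M1)** $A\hat\lambda(x)=Ax$. In particular $\hat\lambda^+=n$.
* **(M2)** If $\hat\lambda_i(x)>0$, then $\hat\lambda_i(x+z)>0$ for all $z\in\mathbb Z_+^{\mathcal I}$.

Put $\Sigma_\lambda=\sum_i\lambda_ia_ia_i^\top$. Projecting the vector $(v_i/\sqrt{\lambda_i})_i$ on the row space of the matrix $(\sqrt{\lambda_i}\,a_i)_i$ gives

$$\|v\|_\lambda^2\ge (Av)^\top\Sigma_\lambda^{-1}(Av). \tag{4}$$

### 2.2 Bayes estimators

For a nonzero finite measure $\Pi$ on $\Lambda$ define

$$r(\Pi,\delta)=\int \mathrm R(\lambda,\delta)\,\mathrm d\Pi,\qquad m(x)=\int P_\lambda(x)\,\mathrm d\Pi,\qquad m_i(x)=\int \frac{P_\lambda(x)}{\lambda_i}\,\mathrm d\Pi\in(0,\infty].$$

**Lemma 2.1.** *Suppose that $r(\Pi,\delta)<\infty$ for an estimator $\delta$. Then $\delta_i^\Pi(x)=m(x)/m_i(x)$ is the unique minimizer of $r(\Pi,\cdot)$, and it is admissible. Moreover $\delta_i(x)=0$ whenever $\delta^\Pi_i(x)=0$, and*

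$$\int P_\lambda(x)\{\mathrm L(\lambda,\delta(x))-\mathrm L(\lambda,\delta^\Pi(x))\}\,\mathrm d\Pi=m(x)\sum_{i:\,\delta_i^\Pi(x)>0}\frac{(\delta_i(x)-\delta_i^\Pi(x))^2}{\delta^\Pi_i(x)}. \tag{5}$$

*If in addition $\int\lambda^+\mathrm d\Pi<\infty$, then*

$$r(\Pi,\delta^\Pi)=\sum_xm(x)\{n-\delta^{\Pi}(x)^+\}. \tag{6}$$

*Proof.* The contribution of the pair $(x,i)$ to $r(\Pi,\delta)$ is

$$m_i(x)\delta_i(x)^2-2m(x)\delta_i(x)+(x_i+1)m(x+e_i),$$

where $e_i$ is the $i$th unit vector and $\infty\cdot0=0$. Completing the square gives the unique minimizer and (5). Uniqueness and finiteness of the minimum imply admissibility. The last terms of the contributions sum to $\sum_xn\,m(x)=\int\lambda^+\mathrm d\Pi$, which gives (6). □

## 3 Shrinkage of the MLE in general log-linear models

Assume $d\ge2$ and put $b=d-1$ and $u_n=1/(n+b)$. We apply the shrinkage factor of Clevenson and Zidek [3] to the MLE, with the dimension in place of the number of cells:

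$$\hat\lambda^c=(1-cu_n)\hat\lambda,\qquad 0\le c\le b .$$

**Theorem 3.1.** *For all $\lambda\in\Lambda$ and $0\le c\le b$,*

$$\mathrm R(\lambda,\hat\lambda)\ge d,\qquad \mathrm R(\lambda,\hat\lambda^c)\le \mathrm R(\lambda,\hat\lambda)-\frac{c(2b-c)}{\lambda^++b}.$$

*In particular the MLE is inadmissible.*

The next lemma takes the place of a formula for the MLE. With $p=\lambda/\lambda^+$, define for $n\ge1$

$$\Phi_n=\frac1n\,\mathrm E\big[\|\hat\lambda\|_p^2\,\big|\,x^+=n\big],\qquad Q_n=\Phi_n-(n+b).$$

**Lemma 3.1.** $Q_n\ge0$.

*Proof.* Given $n$, the table $x$ is multinomial, so

$$\mathrm E[(Ax)(Ax)^\top\mid n]=n\Sigma_p+n(n-1)(Ap)(Ap)^\top .$$

Choose $\theta_0$ with $\theta_0^\top a_i=1$ for all $i$. Then $\Sigma_p\theta_0=Ap$, and hence $(Ap)^\top\Sigma_p^{-1}Ap=1$. By (4) and (M1), $n\Phi_n\ge nd+n(n-1)$. □

*Proof of Theorem 3.1.* The Poisson identity $\mathrm E[n\varphi(n)]=\lambda^+\mathrm E[\varphi(n+1)]$ (Hudson [13]) gives $\mathrm E[\varphi(n)\|\hat\lambda\|_\lambda^2]=\mathrm E[\varphi(n+1)\Phi_{n+1}]$. Therefore

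$$\begin{aligned}\mathrm R(\lambda,\hat\lambda^c)&=\mathrm E\big[(1-cu_{n+1})^2\Phi_{n+1}-n+2cnu_n\big]\\&=d+\mathrm E\big[(1-cu_{n+1})^2Q_{n+1}+c^2u_{n+1}-2bcu_n\big].\end{aligned} \tag{7}$$

Setting $c=0$ gives the first inequality. The second follows from $(1-cu_{n+1})^2\le1$, $u_{n+1}\le u_n$ and Jensen's inequality $\mathrm E[u_n]\ge1/(\lambda^++b)$. □

**Corollary 3.1.** *If $0\le c\le b-1$, then $g(\lambda)=\mathrm R(\lambda,\hat\lambda^c)-\mathrm R(\lambda,\hat\lambda^b)$ satisfies*

$$g(\lambda)\ge \mathrm E[u_n],\qquad g(\lambda)\ge \mathrm E\big[u_n^2\|\hat\lambda\|_\lambda^2\big]. \tag{8}$$

*Proof.* By (7),

$$g=(b-c)\,\mathrm E\big[u_{n+1}\{2-(b+c)u_{n+1}\}Q_{n+1}+2bu_n-(b+c)u_{n+1}\big].$$

Since $2-2bu_{n+1}\ge u_{n+1}$, we get $g\ge\mathrm E[u_{n+1}^2Q_{n+1}+u_n]$. This is at least $\mathrm E[u_n]$, and also at least $\mathrm E[u_{n+1}^2\Phi_{n+1}]=\mathrm E[u_n^2\|\hat\lambda\|^2_\lambda]$. □

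## 4 Proper Bayes estimators improving on the MLE

**Theorem 4.1.** *Let $d\ge3$ and $0\le c<d-2$. There is a probability measure $\Pi$ on $\Lambda$ with finite Bayes risk such that*

$$\mathrm R(\lambda,\delta^\Pi)<\mathrm R(\lambda,\hat\lambda^c)\qquad\text{for all }\lambda\in\Lambda .$$

*Hence $\delta^\Pi$ is admissible and satisfies (3).*

We first reduce domination to constraints on countably many radial segments. We then minimize an integrated risk under finitely many of these constraints, so that the Lagrange multiplier becomes part of a prior. At an active constraint the radial derivative of the risk improvement has a known sign, and this bounds the mass of the multiplier.

Throughout this section $\delta^*=\hat\lambda^c$, the function $g$ is as in Corollary 3.1, and

$$s_\delta(\lambda)=\mathrm R(\lambda,\delta^*)-\mathrm R(\lambda,\delta),\qquad \Lambda_k=\{\lambda\in\Lambda:\lambda^+\le k\}.$$

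The letter $M$ denotes finite constants which depend only on the model and on $c$.

### 4.1 Reduction to finite sets of parameters

Let $G_i$ be the set of coordinatewise minimal elements of $\{x:\hat\lambda_i(x)>0\}$. It does not contain $0$. It is finite by Dickson's lemma, which states that every subset of $\mathbb Z_+^{\mathcal I}$ has finitely many minimal elements. Let $q$ be the largest total $y^+$ of an element $y\in\bigcup_iG_i$, and define

$$W(\lambda)=1+\sum_{i\in\mathcal I}\sum_{y\in G_i}\frac{\lambda^y}{\lambda_i}.$$

Every term is homogeneous of a degree between $0$ and $q$, so

$$W(\lambda)\le W(t\lambda)\le t^qW(\lambda),\qquad t\ge1. \tag{9}$$

**Lemma 4.1.** *There are constants $\gamma_l>0$, $l=0,1,\dots$, such that on $\Lambda$*

$$\mathrm E[(1+n)\mathrm L(\lambda,\delta^*)]\le M(1+\lambda^+)^3W(\lambda), \tag{10}$$

$$g(\lambda)\ge\gamma_l\,e^{-\lambda^+}(1+\lambda^+)^lW(\lambda). \tag{11}$$

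*Proof.* We have $\mathrm L(\lambda,\delta^*)\le\|\hat\lambda\|_\lambda^2+\lambda^+$. The coordinate $\hat\lambda_i(x)$ is at most $n$, and it vanishes unless $x=y+z$ with $y\in G_i$ and $z\ge0$. Since $P_\lambda(y+z)\le\lambda^yP_\lambda(z)$,

$$\mathrm E[(1+n)\hat\lambda_i^2]\le\sum_{y\in G_i}\lambda^y\,\mathrm E[(1+q+n)^3].$$

This proves (10).

For (11) it suffices to treat each term of $W$ separately. The constant term is covered by $g\ge1/(\lambda^++b)$. For $y\in G_i$, keep in the second bound of (8) only the cell $i$ and the tables $y+z$ with $z^+\le l$. By (M2), these finitely many terms are positive multiples of $e^{-\lambda^+}\lambda^{y+z}/\lambda_i$. Finally, $\sum_{z^+\le l}\lambda^z$ is at least a positive multiple of $(1+\lambda^+)^l$. □

Define

$$\kappa_{x,i}=\sup_{\lambda\in\Lambda_1}\frac{\lambda^x}{\lambda_iW(\lambda)}\in(0,\infty],$$

and call the pair $(x,i)$ *regular* if $\kappa_{x,i}<\infty$. Letting $\lambda\to0$ along a ray shows that $(0,i)$ is not regular. For a regular pair, (9) gives

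$$\frac{\lambda^x}{\lambda_i}\le\kappa_{x,i}\max(1,\lambda^+)^n\,W(\lambda),\qquad\lambda\in\Lambda. \tag{12}$$

**Lemma 4.2.** *There is a measure $\pi_0$ on $\Lambda$ with $\int(1+\lambda^+)^3W\,\mathrm d\pi_0<\infty$ and the following properties.*

(i) *If $(x,i)$ is not regular, then $\int P_\lambda(x)\lambda_i^{-1}\mathrm d\pi_0=\infty$.*

(ii) *If $(x,i)$ is regular, then every estimator $\delta$ satisfies*

$$\frac{\kappa_{x,i}\,\delta_i(x)^2}{x!}\le M\{1+r(\pi_0,\delta)\}(2e)^nn^{q+1-n}.$$

*Proof.* For each non-regular pair, choose points $\xi^{(j)}\in\Lambda_1$, $j\ge1$, at which the ratio defining $\kappa_{x,i}$ is at least $2^j$. Put mass $2^{-n-j}/W(\xi^{(j)})$ at $\xi^{(j)}$. For each regular pair, choose $\xi\in\Lambda_1$ at which the ratio is at least $\kappa_{x,i}/2$. Put mass $2^{-n}/W(n\xi)$ at $n\xi$. Let $\pi_0$ be the sum of all these point masses.

The number of tables with total $n$ grows polynomially in $n$, so the integrability condition holds. Property (i) is immediate. For (ii), note that

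$$\int\mathrm E\|\delta\|_\lambda^2\,\mathrm d\pi_0\le2r(\pi_0,\delta)+2\int\lambda^+\mathrm d\pi_0 .$$

By (9), the pair $(x,i)$ and the point $n\xi$ contribute at least $(2e)^{-n}n^{n-1-q}\kappa_{x,i}\delta_i(x)^2/(2\,x!)$ to the left side. □

Fix such a $\pi_0$. Let $\Omega$ be the convex set of estimators with $r(\pi_0,\delta)<\infty$. It contains $\delta^*$ by (10). Put

$$\mathcal D=\{\delta:r(\pi_0,\delta)\le r(\pi_0,\delta^*)\}.$$

By (i), an estimator $\delta\in\Omega$ vanishes at all non-regular pairs. By (ii) and (12), for $\lambda\in\Lambda_k$ and $n\geq1$,

$$\frac{P_\lambda(x)\|\delta(x)\|_\lambda^2}{W(\lambda)}\le M\{1+r(\pi_0,\delta)\}(2ek)^nn^{q+1-n}. \tag{13}$$

The right side is summable over $x$, and $\mathrm L(\lambda,\delta)\le\|\delta\|_\lambda^2+\lambda^+$. Hence the series defining $\mathrm R(\lambda,\delta)/W(\lambda)$ converges uniformly on $\Lambda_k$ for each $\delta\in\Omega$, and the convergence is also uniform over $\delta\in\mathcal D$. In particular $\mathrm R(\cdot,\delta)$ is finite and continuous for $\delta\in\Omega$. Moreover $t\mapsto e^{t\lambda^+}\mathrm R(t\lambda,\delta)$ is an everywhere convergent power series, so radial derivatives can be computed term by term.

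**Lemma 4.3.** *For every $k\ge1$ and $\epsilon>0$ there is a finite set $X\subset\Lambda_k$ with the following property. If $\delta\in\mathcal D$ and $s_\delta\ge\epsilon W$ on $X$, then $s_\delta\ge\epsilon W/2$ on $\Lambda_k$.*

*Proof.* Truncate the series for $s_\delta/W$ so that the error is at most $\epsilon/8$ on $\Lambda_k$ for all $\delta\in\mathcal D$. The truncated sum is a linear combination of a fixed finite family of functions $P_\lambda(x)/(\lambda_iW(\lambda))$ and $P_\lambda(x)/W(\lambda)$, with $(x,i)$ regular. These functions are bounded on $\Lambda_k$ by (12). Their coefficients are bounded over $\mathcal D$ by Lemma 4.2(ii).

A bounded subset of a Euclidean space is totally bounded. Hence there is a finite $X\subset\Lambda_k$ such that each $\lambda\in\Lambda_k$ has a point $\xi\in X$ for which the truncated sums at $\lambda$ and $\xi$ differ by at most $\epsilon/4$, for all $\delta\in\mathcal D$. The three errors add up to at most $\epsilon/2$. □

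### 4.2 Restricted Bayes problems

Let $\epsilon_k=\gamma_0e^{-k}k^{-q-1}/2$, and let $X_k$ be the set given by Lemma 4.3 for $(k,\epsilon_k)$. For $\xi\in X_k$ define the compact segment

$$J(\xi)=\{t\xi:\min(1,1/\xi^+)\le t\le1\}.$$

The *constraints of level $k$* are

$$s_\delta(\lambda)\ge\epsilon_kW(\xi)\qquad\text{for all }\xi\in X_k,\ \lambda\in J(\xi). \tag{14}$$

The right side is constant along each segment. By (9) and (11), for $\lambda\in J(\xi)$,

$$\epsilon_kW(\xi)\le\frac{\gamma_0e^{-k}}{2k}W(\lambda)\le\frac{g(\lambda)}{2k}. \tag{15}$$

For a given estimator, we say that $\lambda$ is *active at level $k$* if equality holds at $\lambda$ in one of the constraints (14).

**Lemma 4.4.** *For each $N\ge1$ there is a finite measure $\mu_N$ with compact support in $\Lambda$ such that the Bayes estimator $\delta^N$ of $\Pi_N=\pi_0+\mu_N$ has the following properties, where $s_N=s_{\delta^N}$.*

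(i) *$\delta^N$ belongs to $\mathcal D$ and satisfies the constraints of levels $k\le N$. The measure $\mu_N$ is carried by the points active at these levels.*

(ii) *$\int g\,\mathrm d\Pi_N\le M$ and $\int s_N\,\mathrm d\Pi_N\le M$.*

(iii) *For $N\ge j$ we have $s_N\ge\epsilon_jW/2$ on $\Lambda_j$, and the restriction of $\mu_N$ to $\Lambda_j$ is carried by a compact subset of $\Lambda$ which does not depend on $N$.*

*Proof.* Minimize $r(\pi_0,\delta)$ over $\Omega$ subject to the constraints of levels $k\le N$. The estimator $\hat\lambda^b$ belongs to $\mathcal D$, and $s_{\hat\lambda^b}=g$. By (15) it satisfies every constraint strictly. By Lemma 4.2 a minimizing sequence has a pointwise convergent subsequence. By Fatou's lemma its limit $\delta^N$ is feasible and optimal, and so $\delta^N\in\mathcal D$.

The constraints form one convex inequality in the space of continuous functions on the disjoint union of finitely many segments. The positive cone of this space has interior points, and a strictly feasible point exists. In this situation the Lagrange multiplier theorem (Luenberger [17], Section 8.3, Theorem 1) gives a finite nonnegative measure on the union. This measure is carried by the set where equality holds, and $\delta^N$ minimizes the corresponding Lagrangian over $\Omega$.

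Let $\mu_N$ be the image of this measure in $\Lambda$. The Lagrangian equals $r(\Pi_N,\delta)$ up to an additive constant, and $r(\Pi_N,\delta)=\infty$ outside $\Omega$. This proves (i).

By (15), $s_N\le g/2$ at active points. The inequality $r(\Pi_N,\delta^N)\le r(\Pi_N,\hat\lambda^b)$ therefore yields

$$\tfrac12\int g\,\mathrm d\mu_N\le\int(g-s_N)\,\mathrm d\mu_N\le r(\pi_0,\hat\lambda^b).$$

The integrals of $g$ and $s_N$ with respect to $\pi_0$ are at most $r(\pi_0,\delta^*)$. This proves (ii).

The first part of (iii) follows from Lemma 4.3, since $\xi\in J(\xi)$. If $\lambda\in\Lambda_j$ is active at level $k$, that part and (15) give $\epsilon_j\le\gamma_0e^{-k}/k$. So $k$ is bounded in terms of $j$, and $\lambda$ lies in a fixed finite union of segments. □

### 4.3 A bound on the total mass

The strict inequality $c<d-2$ is used only in the next lemma.

**Lemma 4.5.** *$\Pi_N(\Lambda)\le M$ and $r(\Pi_N,\delta^*)\le M$ for all $N$.*

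*Proof.* Write $\delta=\delta^N$ and $s=s_N$, and let $m(x)$ be the marginal of $\Pi_N$. Put

$$h(\lambda,x)=\mathrm L(\lambda,\delta^*(x))-\mathrm L(\lambda,\delta(x)),\qquad D(x)=\delta^*(x)^+-\delta(x)^+,\qquad T(\lambda)=\mathrm E[nh-2D].$$

We have $h(t\lambda,x)=t^{-1}(h+2D)-2D$, and the derivative of $\log P_{t\lambda}(x)$ at $t=1$ is $n-\lambda^+$. Differentiating $s(t\lambda)=\sum_xP_{t\lambda}(x)h(t\lambda,x)$ gives

$$T(\lambda)=\frac{\mathrm d}{\mathrm dt}s(t\lambda)\Big|_{t=1}+(\lambda^++1)s(\lambda). \tag{16}$$

We first bound $\int T\,\mathrm d\Pi_N$ from above. Suppose that $\lambda$ is active at level $k$ and $\lambda^+>1$. For $t$ slightly less than $1$, the point $t\lambda$ lies on the same segment, so $s(t\lambda)\ge s(\lambda)$. The derivative in (16) is thus nonpositive. Since $\lambda^++1\le2k$, (15) gives $T(\lambda)\le g(\lambda)$.

For the remaining points we use $\mathrm L(\lambda,\delta)\ge(\delta^+-\lambda^+)^2/\lambda^+\ge2\delta^+-3\lambda^+$, which implies

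$$nh-2D\le n\mathrm L(\lambda,\delta^*)+\mathrm L(\lambda,\delta)+3\lambda^+. \tag{17}$$

At an active point with $\lambda^+\le1$ we have $\mathrm R(\lambda,\delta)\le\mathrm R(\lambda,\delta^*)$. There (17), (10) and (11) give $T\le MW\le Mg$. Also $\int T\,\mathrm d\pi_0\le M$, by (17), (10) and $\delta\in\mathcal D$. With Lemma 4.4(ii) we conclude that

$$\int T\,\mathrm d\Pi_N\le M. \tag{18}$$

Next we bound the same integral from below. The right side of (17) is integrable under the joint measure of $(\lambda,x)$, and so is $D$. We may therefore integrate over $\lambda$ first. By (5) and the Cauchy–Schwarz inequality,

$$n\int P_\lambda(x)h\,\mathrm d\Pi_N\ge m(x)\max(D,0)^2 .$$

Indeed, the left side is always nonnegative. If $D>0$, then $0<\delta^+<\delta^{*+}\le n$ and the left side is at least $m(x)nD^2/\delta^+$.

Put $\rho=d-c>2$. Since $\max(D,0)^2\ge2\rho D-\rho^2$,

$$\int T\,\mathrm d\Pi_N\ge(2\rho-2)\sum_xm(x)D(x)-\rho^2\,\Pi_N(\Lambda). \tag{19}$$

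We have $n-\delta^{*+}=c-bcu_n$, so (6) gives

$$\sum_xm(x)D(x)=\int\big\{\mathrm R(\lambda,\delta^*)-s(\lambda)-c+bc\,\mathrm E[u_n]\big\}\,\mathrm d\Pi_N. \tag{20}$$

By (7), $\mathrm R(\lambda,\delta^*)\ge d-2bc\,\mathrm E[u_n]$, and by (8), $\mathrm E[u_n]\le g$. Hence Lemma 4.4(ii) shows that (20) is at least $\rho\,\Pi_N(\Lambda)-M$. Inserting this in (19) and using (18), we obtain

$$\rho(\rho-2)\,\Pi_N(\Lambda)\le M .$$

This is the first assertion. Now (18) and (19) give $\sum_xm(x)D(x)\le M$. The second assertion then follows from (20) and Lemma 4.4(ii). □

### 4.4 Passage to the limit

*Proof of Theorem 4.1.* By Lemma 4.5, a subsequence of $\mu_N$ converges vaguely on $\Lambda$ to a finite measure $\mu$. Put $\Pi=\pi_0+\mu$. The functions $g$ and $\mathrm R(\cdot,\delta^*)$ are continuous and nonnegative. Hence $\int g\,\mathrm d\mu\le M$ and $r(\Pi,\delta^*)<\infty$, and Lemma 2.1 applies to $\Pi$.

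Let $f(\lambda)$ be $P_\lambda(x)$, or $P_\lambda(x)/\lambda_i$ with $(x,i)$ regular. We claim that $\int f\,\mathrm d\mu_N\to\int f\,\mathrm d\mu<\infty$ along the subsequence.

By (12) and by (11) with $l=n+1$, there is a constant $M_f$ such that $f\le M_f\,g/(1+\lambda^+)$. So the integrals of $f$ over $\{\lambda^+\ge j\}$, with respect to $\mu_N$ and $\mu$, are $O(1/j)$ uniformly in $N$. Now let $\chi_j$ be a continuous function with values in $[0,1]$, equal to $1$ on $[0,j]$ and to $0$ on $[j+1,\infty)$. By Lemma 4.4(iii), the restrictions of $\mu_N$, $N>j$, to $\{\lambda^+<j+1\}$ are carried by one compact set, and the same is then true of $\mu$. Thus vague convergence applies to $\chi_j(\lambda^+)f(\lambda)$. Letting $j\to\infty$ proves the claim.

It follows that $\delta_i^N(x)\to\delta_i^\Pi(x)$ for every regular pair. At a non-regular pair both sides are zero by Lemma 4.2(i). For $\lambda\in\Lambda_j$, Fatou's lemma and Lemma 4.4(iii) now give

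$$\mathrm R(\lambda,\delta^\Pi)\le\mathrm R(\lambda,\delta^*)-\epsilon_jW(\lambda)/2 .$$

Normalizing $\Pi$ does not change $\delta^\Pi$. Admissibility follows from Lemma 2.1, and (3) follows from Theorem 3.1. □

A hierarchical model containing the main effects of two variables, each with at least two levels, has $d\ge3$. We therefore obtain the following.

**Corollary 4.1.** *In every such hierarchical model the MLE is dominated by an admissible proper Bayes estimator. This includes the Poisson graphical model of any graph with at least two vertices, chordal or not.*

**Remark 4.1.** Only (M1) and (M2) were used. The unbiased estimator $\mathrm E[x\mid Ax]$, which in general differs from the MLE, also has these two properties. So Theorems 3.1 and 4.1 hold with this estimator in place of $\hat\lambda$.

## 5 Minimax estimation and decomposability

In this section the model is hierarchical and $o_i=0$. There is a set $\Delta$ of at least two variables, and the variable $v$ has $I_v\ge2$ levels. The rows of $A$ span the indicators of the marginal cells $i_C$, $C\in\mathcal C$, where the generators $C\in\mathcal C$ are mutually incomparable sets covering $\Delta$. We write $I_V=\prod_{v\in V}I_v$, and $x(i_V)$ and $\lambda(i_V)$ for marginal frequencies and means. The model is *decomposable* if $\mathcal C$ is the set of cliques of a chordal graph.

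The MLE reproduces all one-way marginals, so $\hat\lambda(e_i)=e_i$ and $\Phi_1=|\mathcal I|$. By (7),

$$\mathrm R(\lambda,\hat\lambda)\ge d+(|\mathcal I|-d)e^{-\lambda^+}. \tag{21}$$

### 5.1 Decomposable models

A perfect sequence $C_1,\dots,C_K$ of the cliques may start from any clique [16]. We choose $C_1$ so that $I_{C_1}$ is largest. Put $H_k=C_1\cup\dots\cup C_k$, $S_k=C_k\cap H_{k-1}$ and $R_k=C_k\setminus S_k$. Then

$$\lambda_i=\lambda(i_{C_1})\prod_{k=2}^K\beta(i_{R_k}\mid i_{S_k}),\qquad d=I_{C_1}+\sum_{k=2}^KI_{S_k}(I_{R_k}-1),$$

where the $\beta(\cdot\mid i_{S_k})$ are arbitrary positive probability vectors. Define

$$\tilde\delta_i=\frac{n\,x(i_{C_1})}{n+I_{C_1}+1/2}\prod_{k=2}^K\frac{x(i_{C_k})}{x(i_{S_k})+I_{R_k}-1}. \tag{22}$$

The product form, which comes from uniform priors on the $\beta$'s, is due to Hara and Takemura [11]. The new point is the bound on its risk.

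**Theorem 5.1.** *In a decomposable model the minimax risk is $d$. The estimator $\tilde\delta$ is proper Bayes, admissible and minimax. If $K\ge2$, then*

$$\mathrm R(\lambda,\tilde\delta)<d<\mathrm R(\lambda,\hat\lambda)\qquad\text{for all }\lambda\in\Lambda.$$

The lower bound is the usual van Trees argument (see Gill and Levit [6]).

**Lemma 5.1.** *In any model (1), every estimator has maximum risk at least $d$.*

*Proof.* Parametrize $\Lambda$ by $\tau=A\lambda$, which ranges over an open cone. Give $\tau$ a prior density $f^2$, where $f$ is smooth with compact support. We may assume that the Bayes risk of $\delta$ is finite. Put

$$Y=A\delta-\tau,\qquad U=\Sigma_\lambda^{-1}(Ax-\tau)+2\nabla f/f .$$

Here $U$ is the gradient in $\tau$ of $\log(P_\lambda(x)f^2)$, so integration by parts gives $\mathrm E[Y^\top U]=d$ under the joint distribution. By (4), the Bayes risk is at least

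$$\mathrm E[Y^\top\Sigma_\lambda^{-1}Y]\ge2\mathrm E[Y^\top U]-\mathrm E[U^\top\Sigma_\lambda U]=d-4\int\nabla f^\top\Sigma_\lambda\nabla f\,\mathrm d\tau .$$

The matrix $\Sigma_\lambda$ is homogeneous of degree one in $\tau$. Replacing $f$ by $t^{-d/2}f(\tau/t)$ therefore divides the last integral by $t$, and we let $t\to\infty$. □

*Proof of Theorem 5.1.* We use the following result of [3], recalled in Section 3.1 of [11]. In the saturated model with $I$ cells, $nx/(n+I+\alpha)$ is proper Bayes for $\alpha>0$, and its risk is at most $I$ if also $\alpha\le I-2$.

Put this prior, with $\alpha=1/2$, on the $C_1$-marginal means, and put independent uniform priors on the vectors $\beta(\cdot\mid i_{S_k})$. The likelihood factorizes, and the posterior mean of $1/\beta(i_{R_k}\mid i_{S_k})$ is $(x(i_{S_k})+I_{R_k}-1)/x(i_{C_k})$. So (22) is the estimator $m/m_i$ of Lemma 2.1.

Let $\delta^{(k)}$ be the product (22) stopped at the $k$th factor. It estimates the $H_k$-marginal means from the $H_k$-marginal table. Let $r_k$ be its risk in that problem.

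Fix $k\geq2$, put $a=I_{R_k}-1\ge1$, and condition on the $H_{k-1}$-marginal table. For fixed $i_{S_k}$, the counts $x(i_{C_k})$ are multinomial with size $\nu=x(i_{S_k})$ and probabilities $\beta(\cdot\mid i_{S_k})$. Hence the factors $\hat\beta=x(i_{C_k})/(\nu+a)$ satisfy, conditionally,

$$\sum_{i_{R_k}}\hat\beta=\mathrm E\Big[\sum_{i_{R_k}}\hat\beta^2/\beta\Big]=\frac{\nu}{\nu+a}=:w(i_{S_k}).$$

The conditional expected loss of $\delta^{(k)}$ is therefore

$$\sum_{j}\Big[w(j_{S_k})\frac{(\delta^{(k-1)}(j)-\lambda(j))^2}{\lambda(j)}+\{1-w(j_{S_k})\}\lambda(j)\Big],$$

where $j$ runs over the marginal cells of $H_{k-1}$. Now $w\le1$, $1-w\le a/(\nu+1)$, and $\lambda(i_{S_k})\mathrm E[1/(\nu+1)]=1-e^{-\lambda(i_{S_k})}<1$. Thus

$$r_k<r_{k-1}+I_{S_k}(I_{R_k}-1). \tag{23}$$

If $I_{C_1}\ge3$, then $r_1\le I_{C_1}$. So (23) gives $r_K\le d$, with strict inequality for $K\ge2$.

If $I_{C_1}=2$, every clique is a single binary variable and $K\ge2$. The same multinomial moments and the Poisson identity give

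$$r_2=\mathrm E\Big[\frac{(n+1)^3}{(n+7/2)^2}-\frac{2n^3}{(n+1)(n+5/2)}+n\Big].$$

The expression in brackets is less than $3$ for $n=0,1$. For every $n$ it equals

$$3+\frac{75/4}{n+7/2}-\frac{125/8}{(n+7/2)^2}+\frac{4/3}{n+1}-\frac{125/6}{n+5/2}\;<\;3+\frac{4/3}{n+1}-\frac{25/12}{n+5/2},$$

and the right side is less than $3$ for $n\ge2$. So $r_2<3$, and (23) again gives $r_K<d$.

Lemmas 2.1 and 5.1 and the inequality (21) complete the proof. □

**Remark 5.1.** The five-way model simulated in Section 7 of [11] has $|\mathcal I|=243$ and $d=51$. By (21) the maximum risk of the MLE is at least $243$, while the risk of (22) is less than $51$ everywhere.

### 5.2 Non-decomposable models

The domination in Theorem 5.1 comes from separating two risk functions by the constant $d$. This separation is possible only under decomposability.

**Theorem 5.2.** *If a hierarchical model is not decomposable, its minimax risk is strictly greater than $d$.*

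We need a direction in which $d-1$ means tend to infinity, two stay fixed, and all others tend to zero. For a linear functional $\ell$ on $\mathbb R^d$, write $\ell(i)=\ell(a_i)$.

**Lemma 5.2.** *If the model is not decomposable, there are two cells $\sigma,\sigma'$, a set $B$ of $d-1$ other cells and a linear functional $\ell$ such that*

(i) *$\ell>0$ on $B$, $\ell(\sigma)=\ell(\sigma')=0$, and $\ell<0$ at all other cells;*

(ii) *$a_\sigma$ and the $a_j$, $j\in B$, form a basis, and $a_\sigma+a_{\sigma'}\in\operatorname{span}\{a_j:j\in B\}$.*

*Proof.* We prove the statement with $\mathcal I$ replaced by a facial set $F$, and $\mathbb R^d$ by $\operatorname{span}\{a_i:i\in F\}$, and then enlarge $F$. Note that $\sum_ic_ia_i=0$ holds exactly when the signed table $(c_i)$ has zero $C$-marginal for every generator $C$. Label the levels $0,1,\dots$.

Since the model is not decomposable, one of two cases occurs.

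* There is a set $V=\{v_1,\dots,v_k\}$, $k\ge3$, which lies in no generator although each of its proper subsets does.
* The model is graphical, and its graph has a chordless cycle $V=\{v_1,\dots,v_l\}$ with $l\ge4$. In this case put $k=3$.

Let $F_0$ consist of the cells with level $0$ outside $V$ and levels in $\{0,1\}$ on $V$. In the second case require also $i_{v_3}=\dots=i_{v_l}$. The number of violated conditions is a function in the row space of $A$, so $F_0$ is facial.

The levels of $v_1,\dots,v_k$ identify $F_0$ with $\{0,1\}^k$. On $F_0$ the row space is spanned by the functions of at most $k-1$ coordinates. So, up to a scalar, the only linear relation among these columns is $\sum_{y\in\{0,1\}^k}(-1)^{y^+}a_y=0$. Let

$$\sigma=(0,0,0,\dots,0),\qquad\sigma'=(1,1,0,\dots,0),\qquad\sigma''=(1,0,0,\dots,0),$$

and put $B=F_0\setminus\{\sigma,\sigma'\}$. Then (ii) holds for $F_0$. Since $B$ contains cells of both parities, there is an $\ell$ satisfying (i) on $F_0$.

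The face lattice of a polyhedral cone is graded. Hence $F_0$ is joined to $\mathcal I$ by a chain of facial sets whose ranks increase by one. Let $F\subset F'$ be consecutive members, and suppose that the statement holds for $F$ with $\sigma''\in B$. Let $\eta$ be a linear functional which is zero on $F$ and positive at all other cells.

Perturb $\ell$ slightly, keeping $\ell(\sigma)=\ell(\sigma')=0$ and its signs on $F$. We can do this so that, for $i,j\in F'\setminus F$, the equality $\ell(i)/\eta(i)=\ell(j)/\eta(j)$ holds only if

$$a_i/\eta(i)-a_j/\eta(j)\in\operatorname{span}\{a_\sigma,a_{\sigma'}\}. \tag{24}$$

Then add a multiple of $\eta$ to $\ell$ so that $\max_{F'\setminus F}\ell=0$. We claim that only one cell attains this maximum.

Suppose that distinct cells $i,j$ attain it. Then (24) holds. Take the one-way marginal of this relation for a variable at which $i$ and $j$ differ. It determines the two coefficients and shows, after interchanging $i$ and $j$ if necessary, that

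$$(a_i-a_\sigma)/\eta(i)=(a_j-a_{\sigma'})/\eta(j).$$

If a generator $C$ has $i_C\ne\sigma_C$, comparison of the negative entries in the $C$-marginals of the two sides gives $\sigma_C=\sigma'_C$. Hence $i_C=\sigma_C$ for every generator containing $v_1$.

Let $i''$ be obtained from $i$ by changing the level of $v_1$ from $0$ to $1$. Checking each generator, we find

$$a_{i''}=a_i+a_{\sigma''}-a_\sigma .$$

Thus $i''\in F'$, $\eta(i'')=\eta(i)>0$ and $\ell(i'')=\ell(\sigma'')>0$. This contradicts $\max_{F'\setminus F}\ell=0$ and proves the claim.

Now add a small positive multiple of $\eta$ to $\ell$, and adjoin the unique maximizing cell to $B$. This gives the statement for $F'$. □

*Proof of Theorem 5.2.* Consider a one-parameter subfamily $\log\lambda_i=\text{const}_i+c_iz$, with Fisher information $\mathcal J(z)=\sum_ic_i^2\lambda_i$. Let $\psi(z)$ be smooth, let $\hat\psi$ be a statistic, and let $f$ be smooth with compact support. The integration by parts used in Lemma 5.1 gives

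$$\int\mathrm E[(\hat\psi-\psi)^2]f^2\,\mathrm dz\ge\int(2\psi'-\mathcal J)f^2\,\mathrm dz-4\int f'^2\,\mathrm dz. \tag{25}$$

The functions $1,e^\vartheta,e^{-\vartheta}$ are linearly independent, so

$$\omega=e^{-4}\min_{y,y'\in\mathbb R}\int_{-1}^1(ye^{-\vartheta}+y'e^{\vartheta}-2)^2\,\mathrm d\vartheta>0 .$$

Fix a smooth compactly supported $f$ with $f=1$ on $[-1,1]$ and $4\int f'^2<\omega$. Put $Z=\int2\cosh\vartheta\,f(\vartheta)^2\,\mathrm d\vartheta$. Fix also a smooth $f_0$ supported in $[-1,1]$ with $\int f_0^2=1$.

By Lemma 5.2(ii), for each $t>0$ we can parametrize $\Lambda$ by

$$\log\lambda_\sigma=\vartheta,\qquad\log\lambda_j=t\,\ell(j)+z_j\quad(j\in B).$$

Take the prior under which these coordinates are independent, $\vartheta$ has density $2\cosh\vartheta\,f(\vartheta)^2/Z$, and each $z_j$ has density $tf_0(tz)^2$. By Lemma 5.2, as $t\to\infty$ we have $\lambda_\sigma\lambda_{\sigma'}\to1$, and $\lambda_i\to0$ for $i\notin B\cup\{\sigma,\sigma'\}$, uniformly on the support of the prior. The error terms below do not depend on the estimator $\delta$.

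For $j\in B$, apply (25) in the coordinate $z_j$, with the other coordinates fixed and $\psi=\lambda_j$. Here $\psi'=\lambda_j$, $\mathcal J=\lambda_j+O(1)$, and the last integral in (25) is $O(t^2)$. Since $\lambda_j=e^{t\ell(j)}(1+o(1))$, the cell $j$ contributes at least $1-o(1)$ to the Bayes risk.

For the cells $\sigma$ and $\sigma'$, fix all $z_j$ and let $\vartheta$ vary. Then $\lambda_{\sigma'}$ is a constant multiple of $e^{-\vartheta}$. Put $\psi=\lambda_\sigma-\lambda_{\sigma'}$, so that $\psi'=\lambda_\sigma+\lambda_{\sigma'}=(1+o(1))\,2\cosh\vartheta$. The loss in these two cells equals

$$\frac{(\delta_\sigma-\delta_{\sigma'}-\psi)^2}{\psi'}+\frac{\lambda_\sigma\lambda_{\sigma'}}{\psi'}\Big(\frac{\delta_\sigma}{\lambda_\sigma}+\frac{\delta_{\sigma'}}{\lambda_{\sigma'}}-2\Big)^2. \tag{26}$$

Since $\mathcal J=\psi'+o(1)$, (25) shows that the first term contributes at least $1-4\int f'^2/Z-o(1)$.

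For the second term, restrict to $|\vartheta|\le1$ and to the event that all counts outside $B$ are zero. For large $t$ this event has probability at least $e^{-4}$, because $2\cosh1<4$. On it, $\delta$ is a function of the counts in $B$. These counts are independent of the event, and their distribution does not depend on $\vartheta$. Integrating first over $\vartheta$, we see that the second term of (26) contributes at least $\omega/Z-o(1)$.

Adding the contributions and letting $t\to\infty$, we obtain

$$\inf_\delta\sup_{\lambda\in\Lambda}\mathrm R(\lambda,\delta)\ge d+\frac{\omega-4\int f'^2}{Z}>d .\qquad\square$$

**Corollary 5.1.** *The minimax risk of a hierarchical Poisson model under the loss (2) equals its dimension if and only if the model is decomposable.*
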